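# Breaking the $1+\sqrt3$ Barrier for Euclidean Fair $k$-Center with Two Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair $k$-center problem, $n$ points are divided into $m$ groups, at most $k_\ell$ centers may be taken from group $\ell$, and the largest distance from a point to the centers is minimized. For Euclidean inputs of unrestricted dimension, the best known polynomial-time ratio is $1+\sqrt3\approx2.732$, even for $m=2$. We give a deterministic $2.68$-approximation for two groups in any dimension. It respects both budgets exactly and runs in time $O(kn\min\{n,k^2\})$, so it is never slower than the previous $O(kn^2)$ algorithm. We also give a deterministic polynomial-time $2.58$-approximation for any number of groups when the budgets other than the largest have bounded sum. This case includes $k$-center with forbidden centers, and its ratio lies below the $\sqrt7$ hardness bound for Euclidean $k$-supplier. Both algorithms use the fact that a center within distance $2$ of the center of a unit ball leaves only a small cap of that ball uncovered.

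## 1 Introduction

Fair $k$-center was introduced by Kleindessner et al. (2019) to summarize a dataset while limiting the number of representatives from each demographic group. In general metrics its approximability is settled. Ratio $3$ is achievable (Chen et al., 2016; Jones et al., 2020), and every smaller ratio is NP-hard, already for two groups with positive budgets (Thejaswi, 2026).

Euclidean inputs are easier. Anonymous (2026) obtained ratio $1+\sqrt3$, by a randomized algorithm for each fixed $m$ and by a deterministic $O(kn^2)$-time algorithm for $m=2$. The constant comes from the Euclidean $k$-supplier algorithm of Nagarajan et al. (2020). A unit ball holds at most two points that are pairwise more than $\sqrt3$ apart, so covering such points is a matching problem. With any smaller separation a ball can hold three points, and this reduction breaks down.

In this paper we pass that threshold. Unlike in $k$-supplier, every candidate center in fair $k$-center must itself be served. We use this to pay for centers that confine the uncovered part of the optimal clusters to small caps.

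**Related work.** Lin et al. (2026) obtain ratio $1+\sqrt3$ for Euclidean fair $k$-center and state an improvement to $1+\sqrt2$, both in time exponential in $k$. On the real line, Angelidakis et al. (2021) obtain ratio $2.5$ under any matroid constraint. Euclidean $k$-supplier is NP-hard to approximate below $\sqrt7\approx2.646$ (Feder & Greene, 1988), and its matroid version is NP-hard to approximate below $3$ (Lee et al., 2021). The case $m=2$, $k_2=0$ of our problem is known as *$k$-center with forbidden centers*. In general metrics it is also hard to approximate below $3$ (Chuzhoy et al., 2005; see Thejaswi, 2026).

Our contributions are the following.

- For two groups with arbitrary budgets, we give a deterministic $2.68$-approximation with runtime $O(kn\min\{n,k^2\})$ (Thm. 2). This improves the ratio in Theorem 2 of Anonymous (2026), and also its runtime when $k=o(\sqrt n)$.
- For any $m$, we give a deterministic $2.58$-approximation with runtime $O(nk(n+1)^\kappa)$, where $\kappa=k-\max_\ell k_\ell$ (Thm. 1). Thus, unless $\mathcal P=\mathcal{NP}$, Euclidean $k$-center with forbidden centers is strictly easier to approximate than Euclidean $k$-supplier. In general metrics both have threshold $3$.

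For $m\ge3$ with unrestricted budgets, we do not improve the ratio $1+\sqrt3$.

Several ingredients come from earlier work. Charging well-separated points to distinct optimal centers goes back to Gonzalez (1985) and Hochbaum & Shmoys (1985), and the matching step is that of Nagarajan et al. (2020). Our two-group algorithm follows the outline of Anonymous (2026): reduce to uncovered points of a single group, treat separately the points with no neighbor in the other group, and finish by matching. Taking large sets greedily before matching is a set cover technique of Goldschmidt et al. (1993). What we add is the cap bound, a potential argument showing that greedily chosen triples cause no budget violation, and a new procedure for balancing the two budgets. No lemma of Anonymous (2026) is assumed.

## 2 Preliminaries

Let $S=S_1\,\dot\cup\cdots\dot\cup\,S_m$ be a set of $n$ points in a Euclidean space whose dimension is part of the input. Write $d(s,C)=\min_{c\in C}\|s-c\|$, with $d(s,\varnothing)=\infty$, and $d(S,C)=\max_{s\in S}d(s,C)$. Let $B(C,\lambda)=\{s\in S: d(s,C)\le\lambda\}$. We abbreviate $B(\{x\},\lambda)$ to $B(x,\lambda)$ and $C\cup\{x\}$ to $C+x$. Runtimes count one distance evaluation as one step.

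The budgets are integers $0\le k_\ell\le|S_\ell|$ with sum $k\ge1$. A set $C\subseteq S$ is *fair* if $|C\cap S_\ell|\le k_\ell$ for all $\ell$. The fair $k$-center problem (F$k$C) asks for a fair set attaining
$$r^*=\min\{d(S,C): C\text{ is fair}\}.$$

**Definition 1.** *A set is $\lambda$-independent if its pairwise distances all exceed $\lambda$. For $X\subseteq S$, let $\sigma(X,\lambda)$ denote a maximal $\lambda$-independent subset of $X$, computed greedily.*

By maximality, $X\subseteq B(\sigma(X,\lambda),\lambda)$. The next lemma lets us work with a guessed radius.

**Lemma 1.** *Suppose that a procedure, given any $r>0$ with $r\ge r^*$, finds in time $T$ a fair set $C$ with $d(S,C)\le\rho r$. Then for each constant $\varepsilon>0$ there is a $(\rho+\varepsilon)$-approximation with runtime $O(T+nk)$.*

*Proof.* The algorithm of Jones et al. (2020) finds in time $O(nk)$ a fair set of cost $r_0\in[r^*,3r^*]$. If $r_0=0$, we are done. Otherwise try $r=(r_0/3)(1+\varepsilon/\rho)^t$ for $t=0,1,\dots$, up to the first value that is at least $r_0$. Abandon a run if it exceeds its time bound or cannot carry out a step, and return the best fair set found. There are constantly many runs, and one has $r^*\le r\le(1+\varepsilon/\rho)r^*$. □

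From now on we assume $r\ge r^*$ and scale so that $r=1$. For the analysis, fix a fair set $C^*$ and a map $\pi:S\to C^*$ with $d(s,\pi(s))\le1$ for all $s$. Given a target radius $\rho$, put $\lambda=\rho-1$ and define
$$\Lambda(C)=S\setminus B(C,\rho),\qquad R(C)=C^*\setminus B(C,1).$$
Thus $\Lambda(C)$ consists of the points still to be covered, and $R(C)$ of the optimal centers not yet accounted for.

**Lemma 2.** *For any $C\subseteq S$ and $s\in S\setminus B(C,2)$, we have $\pi(s)\in R(C)\setminus R(C+s)$. If $C$ is $2$-independent, then $\pi$ is injective on $C$ and $|R(C)|\le k-|C|$.*

*Proof.* The first claim is the triangle inequality. Two points with the same image under $\pi$ are within distance $2$, which gives injectivity. Finally, $\pi(C)\subseteq C^*$ is disjoint from $R(C)$. □

## 3 A Deterministic Algorithm for One Large Budget

This section develops the geometry behind both algorithms. It then applies the geometry to the simpler case in which almost all centers come from one group.

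### 3.1 Geometric properties

We start with a standard packing bound.

**Lemma 3.** *Among any $q\ge2$ points in a Euclidean ball of radius $a$, some two have squared distance at most $2qa^2/(q-1)$.*

*Proof.* Place the center of the ball at the origin. Then
$$\sum_{i<j}\|x_i-x_j\|^2=q\sum_i\|x_i\|^2-\Big\|\sum_ix_i\Big\|^2\le q^2a^2.$$
Divide by $\binom q2$. □

The next lemma is the reason for removing balls of the full radius $\rho$ around chosen centers, even though the charging in Lem. 2 needs only radius $2$.

**Lemma 4.** *Let $\sqrt5\le\rho\le3$ and $h=(\rho^2-5)/4$. If $x\in B(C,2)$, then $B(x,1)\cap\Lambda(C)$ lies in a Euclidean ball of radius $\sqrt{1-h^2}$.*

*Proof.* Choose $c\in C$ with $t=\|x-c\|\le2$. If $t=0$, the set is empty. Otherwise let $u=(x-c)/t$. Every $s\in B(x,1)\cap\Lambda(C)$ satisfies
$$\rho^2<\|s-c\|^2\le 1+2t\langle s-x,u\rangle+t^2.$$
The function $t\mapsto(\rho^2-1-t^2)/(2t)$ is decreasing for $t>0$ and equals $h$ at $t=2$. Hence $\langle s-x,u\rangle\ge h\ge0$, and
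$$\|s-(x+hu)\|^2\le1-2h^2+h^2=1-h^2.\qquad\square$$

For $x\in S$, let $\nu_C(x)$ be the largest size of a $\lambda$-independent subset of $B(x,1)\cap\Lambda(C)$. This quantity is used only in the analysis. It cannot increase when $C$ grows.

**Lemma 5.** *For all $C\subseteq S$ and $x\in S$:*

1. *If $d(x,C)\le\lambda$, then $\nu_C(x)=0$.*
2. *If $\rho=2.579$ and $d(x,C)\le2$, then $\nu_C(x)\le2$.*
3. *If $\rho=2.679$, then $\nu_C(x)\le3$. If moreover $d(x,C)\le2$, then $\nu_C(x)\le1$.*

*Proof.* Claim (1) is the triangle inequality.

For $\rho=2.579$ we have $3(1-h^2)<2.489<\lambda^2$. Lem. 4 and Lem. 3 with $q=3$ give (2).

For $\rho=2.679$ we have $8/3<\lambda^2$, so Lem. 3 with $q=4$ and $a=1$ gives $\nu_C(x)\le3$. We also have $4(1-h^2)<2.816<\lambda^2$. Lem. 4 and Lem. 3 with $q=2$ give the rest of (3). □

### 3.2 Reduction to maximum matching

For $\Gamma,F\subseteq S$, let $H(\Gamma,F)$ be the graph on $\Gamma$ in which two points are adjacent if some point of $F$ is within distance $1$ of both. We call such a point a *center of the edge*.

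We build this graph only when $|B(f,1)\cap\Gamma|\le2$ for all $f\in F$. It then has at most $n$ edges. So it can be constructed, and a maximum matching found (Micali & Vazirani, 1980), in time $O(n|\Gamma|)$.

**Lemma 6.** *Suppose that every point of $C^*\cap F$ has at most two $\pi$-preimages in $\Gamma$, and every point of $C^*\setminus F$ has at most one. Then a maximum matching $M$ of $H(\Gamma,F)$ satisfies $|\Gamma|-|M|\le|\pi(\Gamma)|$.*

*Proof.* The pairs of points of $\Gamma$ with a common image form a matching of $H(\Gamma,F)$ of size $|\Gamma|-|\pi(\Gamma)|$. □

Number the groups so that $k_1$ is the largest budget. Set $\kappa=k-k_1$ and $\rho=2.579$.

> **Algorithm 1.** For every fair set $Q\subseteq S\setminus S_1$:
>
> 1. Let $C_0=\sigma(S_1\setminus B(Q,2),2)$ and $C=Q\cup C_0$.
> 2. Let $\Gamma=\sigma(\Lambda(C),\lambda)$. Abandon $Q$ if $|\Gamma|>2k$ or $\Gamma\not\subseteq B(S_1,1)$.
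> 3. Compute a maximum matching $M$ of $H(\Gamma,S_1)$. Take a center of each edge of $M$, and a point of $S_1$ within distance $1$ of each unmatched vertex.
> 4. If these points together with $C$ form a fair set, return it.

**Theorem 1.** *For any number of groups and any dimension, Euclidean F$k$C admits a deterministic $2.58$-approximation with runtime $O(nk(n+1)^\kappa)$, where $\kappa=k-\max_\ell k_\ell$.*

*Proof.* Step 1 ensures $S_1\subseteq B(C,2)$. By Lem. 5(2), each point of $S_1$ has at most two points of $\Gamma$ within distance $1$. Step 3 covers $\Gamma$ within radius $1$, and hence $\Lambda(C)$ within radius $1+\lambda=\rho$. So any returned set covers $S$ within radius $\rho$.

It remains to show that a set is returned. Consider $Q=C^*\setminus S_1$, for which $R(C)\subseteq S_1$. The points of $C_0$ are farther than $2$ from $Q$ and from each other, so $\pi$ maps $C_0$ injectively into $(C^*\cap S_1)\setminus R(C)$. Thus $|R(C)|\le k_1-|C_0|$.

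By Lem. 2, $\pi(\Gamma)\subseteq R(C)\subseteq S_1$, so this $Q$ is not abandoned. By Lem. 6, Step 3 takes at most
$$|\Gamma|-|M|\le|R(C)|\le k_1-|C_0|$$
points, all from $S_1$. The resulting set is fair.

There are at most $(n+1)^\kappa$ sets $Q$, and each takes time $O(nk)$. Apply Lem. 1 with $\varepsilon=0.001$. □

## 4 The Two-Group Algorithm with Approximation Ratio 2.68

Throughout this section $m=2$, $\rho=2.679$ and $\lambda=1.679$. We first show how to complete a partial solution once an entire group lies within distance $2$ of it. The completion succeeds provided that the other group's budget has not been overspent. We then show how to meet this condition without knowing $C^*$.

For $\ell\in\{1,2\}$, define the *remaining budget* and the *deficit* of a set $C$ by
$$b_\ell(C)=k_\ell-|C\cap S_\ell|,\qquad e_\ell(C)=|R(C)\cap S_\ell|-b_\ell(C).$$
The algorithm knows $b_\ell$ but not $e_\ell$. By Lem. 2, every $2$-independent set $C$ satisfies
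$$e_1(C)+e_2(C)\le0.\tag{1}$$

Call a point $s\in S_\ell$ *pure* if $B(s,1)\subseteq S_\ell$, and let $P$ be the set of pure points of both groups.

**Definition 2.** *A seed is a fair, $2$-independent set $C$ with $P\subseteq B(C,2)$.*

### 4.1 Completing a seed

Let $\{i,j\}=\{1,2\}$, and let $C_0$ be a seed with $S_j\subseteq B(C_0,2)$. Every point of $\Lambda(C_0)$ belongs to $S_i$ and is not pure. It can therefore be served within distance $1$ from either group: by itself, or by a point of $S_j$.

A point of $S_i$ may still have three independent uncovered points in its unit ball. We open such points greedily and measure progress by two potentials,
$$\Phi_q(C)=\sum_{o\in C^*}\min\{q,\nu_C(o)\},\qquad q\in\{2,3\}.$$

**Lemma 7.** *Let $f\in S$, and let $T\subseteq B(f,1)\cap\Lambda(C)$ be a $\lambda$-independent set of size three. Then $d(f,C)>2$, and $\Phi_q(C+f)\le\Phi_q(C)-q$ for $q\in\{2,3\}$.*

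*Proof.* The first claim follows from Lem. 5(3). For $o\in C^*$, let $a_o=|T\cap\pi^{-1}(o)|$, so that $\nu_C(o)\ge a_o$. We show that the term of $o$ in $\Phi_q$ falls by at least $\min\{q,a_o\}$. This suffices, since $\sum_o a_o=3$ implies $\sum_o\min\{q,a_o\}\ge q$. The case $a_o=0$ holds by monotonicity.

Suppose that $a_o=1$, and let $v\in T$ satisfy $\pi(v)=o$. Then $d(o,f)\le2$, so $\nu_{C+f}(o)\le1$ by Lem. 5(3). If $\nu_C(o)\ge2$, the term falls by at least one because $q\ge2$. If $\nu_C(o)=1$, then every point of $B(o,1)\cap\Lambda(C)$ is within distance $\lambda$ of $v$, and hence within distance $\rho$ of $f$. The term falls from one to zero.

Suppose that $a_o\ge2$. Choose distinct $v,v'\in T\cap\pi^{-1}(o)$, and let $p$ be their midpoint. For both $x=o$ and $x=f$,
$$\|x-p\|^2=\frac{\|x-v\|^2+\|x-v'\|^2}{2}-\frac{\|v-v'\|^2}{4}<1-\frac{\lambda^2}{4}.$$
Therefore $d(o,f)<\sqrt{4-\lambda^2}<\lambda$. By Lem. 5(1), the term falls from at least $\min\{q,a_o\}$ to zero. □

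> **Algorithm 2: Complete$(C_0,j)$.** The input is a seed $C_0$ with $S_j\subseteq B(C_0,2)$. Let $i=3-j$.
>
> 1. Set $C=C_0$ and $\Gamma=\sigma(\Lambda(C),\lambda)$.
> 2. While $b_i(C)>0$ and some $f\in S_i$ has $|B(f,1)\cap\Gamma|\ge3$: add $f$ to $C$, delete $B(f,\rho)$ from $\Gamma$, and extend $\Gamma$ to a maximal $\lambda$-independent subset of the new $\Lambda(C)$.
> 3. Let $b=b_i(C)$. If $b>0$, let $M$ be a maximum matching of $H(\Gamma,S_i)$. If $b=0$, let $M=\varnothing$. Serve $\Gamma$ as follows.
>    - Choose $t=\min\{b,|M|\}$ edges of $M$, and take a center of each.
>    - Take $b-t$ of the other points of $\Gamma$ as centers themselves, or all of them if fewer remain.
>    - For each point still left, take a point of $S_j$ within distance $1$.
> 4. If these centers together with $C$ form a fair set, return it. Otherwise *fail*.

**Lemma 8.** *Alg. 2 runs in time $O(n\min\{n,k^2\})$. Any set it returns is fair and covers $S$ within radius $\rho$. If $e_i(C_0)\le0$, it does not fail.*

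*Proof.* Step 3 can always be carried out, because $\Gamma\subseteq\Lambda(C_0)$. It covers $\Gamma$ within radius $1$, and hence $\Lambda(C)$ within radius $\rho$. It also respects the budget of $S_i$ by construction.

Assume $e_i(C_0)\le0$, and write $\beta=b_j(C_0)\ge0$. Step 2 adds no point of $S_j$, so we must show that Step 3 takes at most $\beta$ points of $S_j$.

By Lem. 5, $\nu_{C_0}$ vanishes on $C^*\setminus R(C_0)$ and is at most one on $S_j$. For $q\in\{2,3\}$, this gives
$$
\begin{aligned}
\Phi_q(C_0)&\le|R(C_0)\cap S_j|+q\,|R(C_0)\cap S_i|\\
&=\beta+q\,b_i(C_0)+\big(e_i(C_0)+e_j(C_0)\big)+(q-1)e_i(C_0)\\
&\le\beta+q\,b_i(C_0),
\end{aligned}
$$
where the last line uses (1). Each iteration of Step 2 lowers $b_i$ by one. By Lem. 7, it lowers $\Phi_q$ by at least $q$ and keeps $C$ $2$-independent. So after Step 2, using Lem. 2 for the last inequality,
$$\Phi_3(C)\le\beta+3b,\qquad\Phi_2(C)\le\beta+2b,\qquad|R(C)|\le\beta+b.\tag{2}$$

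Each $o\in C^*$ has at most $\nu_C(o)\le3$ preimages in $\Gamma$. Hence $|\Gamma|\le\Phi_3(C)$. If $b=0$, then $|\Gamma|\le\beta$ by (2), as required.

If $b>0$, the loop ended because every point of $S_i$ has at most two points of $\Gamma$ within distance $1$. Every point of $S_j$ has at most one, by Lem. 5(3). Thus $|\Gamma|\le\Phi_2(C)$, and Lem. 6 applies with $F=S_i$. Since $\pi(\Gamma)\subseteq R(C)$, (2) yields
$$|\Gamma|-2b\le\beta\qquad\text{and}\qquad|\Gamma|-|M|-b\le\beta.$$
The number of points left for $S_j$ is $\max\{0,|\Gamma|-t-b\}$ with $t=\min\{b,|M|\}$. By the two inequalities, it is at most $\beta$.

For the runtime, note that $|\Gamma|\le3k$ throughout, whatever the value of $e_i(C_0)$. There are at most $k$ iterations, and a point deleted from $\Gamma$ never returns. So there are $O(\min\{n,k^2\})$ insertions and deletions. For each point of $S$, maintain whether it lies in $\Lambda(C)$, and how many points of $\Gamma$ lie within distances $1$ and $\lambda$ of it. This costs $O(n)$ per insertion, deletion or iteration, and it suffices to execute Step 2. Step 3 takes time $O(nk)$. □

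### 4.2 Balancing the two budgets

To apply Alg. 2 to a seed, we first extend the seed until all of $S_j$ is within distance $2$. The budget of $S_j$ may be too small for this.

**Definition 3.** *An overflow of group $j$ at a seed $C$ is a $2$-independent set $Y\subseteq S_j\setminus B(C,2)$ with $|Y|>b_j(C)$.*

For a seed $C$, the procedure **Try$(C,j)$** computes $Y=\sigma(S_j\setminus B(C,2),2)$. If $|Y|>b_j(C)$, it returns the overflow $Y$. Otherwise $C\cup Y$ is a seed with $S_j\subseteq B(C\cup Y,2)$, and it runs Complete$(C\cup Y,j)$. A call therefore returns a solution, returns an overflow, or fails.

**Lemma 9.** *Try$(C,j)$ runs in time $O(n\min\{n,k^2\})$. If it fails, then $e_{3-j}(C)\ge1$.*

*Proof.* By Lem. 2, $|Y|\le k$, so $Y$ is found in time $O(nk)$. Adding $Y\subseteq S_j$ leaves $b_{3-j}$ unchanged and can only shrink $R$. Hence $e_{3-j}(C\cup Y)\le e_{3-j}(C)$. Both claims now follow from Lem. 8. □

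The remaining difficulty is that both groups may overflow. We then grow the seed by one or two points at a time, and use failures to learn about the unknown deficits.

> **Algorithm 3.** As soon as any call to Try returns a solution, output it and stop.
>
> Set $C=\sigma(P,2)$, and obtain overflows $Y_1,Y_2$ from Try$(C,1)$ and Try$(C,2)$. Repeat the following round.
>
> 1. Pick $y_1\in Y_1$ and $y_2\in Y_2$.
> 2. For $\ell=1,2$, call Try$(C+y_\ell,\,3-\ell)$. If it returns an overflow $Y$, replace $(C,Y_\ell,Y_{3-\ell})$ by $(C+y_\ell,\;Y_\ell\setminus\{y_\ell\},\;Y)$ and start the next round.
> 3. If $C+y_1+y_2$ covers $S$ within radius $2$, output it and stop. Otherwise pick $z\in S\setminus B(C+y_1+y_2,2)$, and let $S_g$ be the group of $z$.
> 4. For $C'=C+z$ and for $C'=C+z+y_{3-g}$, call Try$(C',1)$ and Try$(C',2)$. If both return overflows, replace $C$ by $C'$, replace $Y_1,Y_2$ by these overflows, and start the next round.

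**Lemma 10.** *Alg. 3 makes $O(k)$ calls to Try and outputs a fair set that covers $S$ within radius $\rho$.*

*Proof.* A solution returned by Try is valid by Lem. 8. We show that, until the algorithm stops, each round begins with a seed $C$ and overflows $Y_1,Y_2$ of the two groups at $C$.

*Initialization.* The map $\pi$ is injective on $C=\sigma(P,2)$. Since these points are pure, each is mapped into its own group. Hence $|R(C)\cap S_\ell|\le k_\ell-|C\cap S_\ell|$ for both $\ell$. So $C$ is fair, it is a seed, and $e_1(C),e_2(C)\le0$. By Lem. 9, neither initial call fails.

*Both budgets are positive.* Consider a round that starts with the invariant. The set $C\cup Y_\ell$ is $2$-independent, so Lem. 2 gives
$$b_\ell(C)<|Y_\ell|\le k-|C|=b_1(C)+b_2(C)\qquad(\ell=1,2).$$
Thus $Y_1,Y_2$ are nonempty and $b_1(C),b_2(C)\ge1$. Each set formed in Steps 2–4 adds at most one point of each group to $C$, so it is fair. In particular, an output in Step 3 is valid. The sets passed to Try are $2$-independent by the choice of $y_1,y_2,z$, so they are seeds.

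*Step 2.* The set $Y_\ell\setminus\{y_\ell\}$ is an overflow of group $\ell$ at $C+y_\ell$. A replacement in Step 2 therefore preserves the invariant.

*Steps 3 and 4.* These are reached only if both calls in Step 2 fail. By Lem. 9, $e_\ell(C+y_\ell)\ge1$ for both $\ell$. Adding $y_\ell$ uses one unit of budget $\ell$ and, by Lem. 2, removes $\pi(y_\ell)$ from $R(C)$. So
$$1\le e_\ell(C+y_\ell)\le e_\ell(C)+1-\mathbf 1[\pi(y_\ell)\in S_\ell]\qquad(\ell=1,2).$$
Together with (1), this forces
$$e_1(C)=e_2(C)=0,\qquad\pi(y_1)\in S_2,\qquad\pi(y_2)\in S_1.$$

If the algorithm does not stop in Step 3, there are two cases.

- If $\pi(z)\in S_g$, take $C'=C+z$. This uses one unit of budget $g$ and removes a point of $S_g$ from $R(C)$.
- If $\pi(z)\in S_{3-g}$, take $C'=C+z+y_{3-g}$. This uses one unit of each budget. It removes both $\pi(z)\in S_{3-g}$ and $\pi(y_{3-g})\in S_g$ from $R(C)$.

In either case $e_1(C'),e_2(C')\le0$, so neither call for this $C'$ can fail. Hence Step 4 finds a solution or starts a new round. Whichever candidate it adopts is a seed with two overflows, so the invariant is preserved.

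*Termination.* Every round that does not stop enlarges the seed, and a seed has at most $k$ points. Each round makes at most six calls. □

Lems. 9 and 10, together with Lem. 1 for $\varepsilon=0.001$, give our main result.

**Theorem 2.** *Euclidean fair $k$-center with two groups admits, in any dimension, a deterministic algorithm with approximation ratio $2.68$ and runtime $O(kn\min\{n,k^2\})$.*

## 5 Conclusion

We lowered the approximation ratio for Euclidean F$k$C with two groups from $1+\sqrt3$ to $2.68$, with no randomization, budget violation or increase in runtime. When the budgets other than the largest have bounded sum, the ratio drops to $2.58$ for any number of groups. The results are theoretical, and we report no experiments.

The completion step relies on every uncovered point having a center from each group within distance $1$. With three groups this can fail, even when one budget is zero. We leave open whether a ratio below $1+\sqrt3$ is achievable for every fixed $m$.
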